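# When Are Echo State Networks Optimal? From Bayes Optimality to the Exact Value of Training the Recurrent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained by training the recurrent weights of a network instead of only its readout. The teacher is a random linear recurrent network with $m$ neurons and memory length $L\le m^{1/2-\delta}$, observed on $N$ sequences with noise variance $\sigma^2$. We compute, with sharp constants, the best excess risk over all learning rules and the best excess risk over all untrained reservoirs. Two conclusions follow:

(i) When $N$ is proportional to $L$, a ridge-trained Echo State Network (ESN) is optimal among all learning rules.

(ii) For larger samples, it remains optimal if and only if $s=(L^2/m)\log(N/(L\sigma^2))$ tends to zero. When $L\to\infty$ and $s$ has a finite limit, training the recurrent weights divides the excess risk by exactly $(1+\sqrt{1+s})/2$.

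In particular, at fixed spectral radius and noise level, training gives no first-order gain until $N$ is exponential in $m$.

## 1. Introduction

Echo State Networks (ESNs) draw their recurrent weights at random and fit only a linear readout [2]. The premise of the method is that little is lost by leaving these weights untrained. Testing this premise requires two quantities: the risk of the ESN, and the smallest risk that any method can reach on the same data.

Moakher, Tiomoko, Louart and Liao [1] study the first quantity. They compute the asymptotic risk of a linear ESN in a teacher–student model and compare it with ridge regression on the raw inputs. Part of their motivation is the observation that ESNs compete with fully trained recurrent neural networks (RNNs) when data are limited. Their analysis does not cover this comparison.

Related work does not settle it either. For random feedforward teachers in the proportional regime, the Bayes risk reduces to that of a linear model [3, 4]. For recurrent networks, infinite-width kernels are known [5, 6], and similar kernels are standard priors in system identification [7]. These limits do not say how large the sample may be relative to the width. Identification bounds based on Hankel matrices [8] give rates without sharp constants. Finally, Seleznova [9] shows that signal propagation in Gaussian linear RNNs departs from its infinite-width limit after about $\sqrt m$ steps, but does not treat learning.

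Here we keep the sampling model of [1] and take the teacher to be a random RNN. To our knowledge, this yields the first exact optimal learning curve for a recurrent teacher whose width grows with the sample size.

**Contributions.**

1. We show that the ESN is optimal among all learning rules in the proportional regime, including rules that are given the teacher's recurrent matrix (Theorem 1).
2. Beyond that regime, we find the optimal risk with and without training, and construct a trained RNN that attains the former (Theorem 2). This gives a necessary and sufficient condition for training to help (Corollary 1).

**Notation.** We identify a sequence $(\theta_k)_{k\ge0}$ with the series $\sum_k\theta_kz^k$. The norm $\|\cdot\|$ is the $\ell^2$ norm or the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one.

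## 2. Problem Setup and Assumptions

**Definition 1 (Random Recurrent Teacher).** Let $\varphi=e^{-1/L}$. Let $W\in\mathbb R^{m\times m}$ have i.i.d. $\mathcal N(0,\varphi/m)$ entries, let $b$ be a fixed unit vector, and let $c\sim\mathcal N(0,(1-\varphi)I_m)$ be independent of $W$. The teacher runs $x_t=Wx_{t-1}+bu_t$ on i.i.d. standard Gaussian inputs $(u_t)_{t\le0}$ and outputs
$$y=c^\top x_0+\xi=\sum_{k\ge0}\theta_ku_{-k}+\xi,\qquad \theta_k=c^\top W^kb,$$
where $\xi\sim\mathcal N(0,\sigma^2)$ is independent noise.

The training set consists of $N$ independent input sequences and their labels. We write it as $y=X\theta+\xi\in\mathbb R^N$, where $X$ has one column per lag.

**Definition 2 (Students).**

1. A *general student* is any measurable, possibly randomized, rule mapping $(X,y)$ to a square-integrable predictor. It may use $m$, $L$ and $\sigma$.
2. An *untrained student* is a general student that is linear in $y$. This includes every reservoir, linear or nonlinear and of any width, with a ridge readout, provided that the reservoir and the penalty are chosen without the labels.
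3. The *wide ESN* is ridge regression with penalty $\lambda$ on the features $D^{1/2}u$, where $D=\operatorname{diag}(d_k)$ and $d_k=(1-\varphi)\varphi^k$:
$$\hat\theta=DX^\top(XDX^\top+N\lambda I)^{-1}y.\tag{1}$$

Up to normalization, (1) is the ESN analyzed in [1]. It is the large-width limit of an independent Gaussian reservoir with the same $\varphi$; see (6) below.

**Definition 3 (Optimal Risk).** The excess risk of a predictor $\hat h$ is $\mathcal E=\mathbb E_u(\hat h(u)-\theta^\top u)^2$. It is a function of the teacher and the training set. A class of students has *optimal risk* $r_m$ if every sequence of students in the class satisfies $\mathcal E\ge(1-o_P(1))r_m$, and some sequence satisfies $\mathcal E\le(1+o_P(1))r_m$.

Projecting $\hat h$ onto linear functions of $u$ cannot increase $\mathcal E$, and it preserves linearity in $y$. We may therefore take $\mathcal E=\|\hat\theta-\theta\|^2$.

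**Assumption 1 (Stable Teacher).** For some fixed $\delta>0$, $\ \delta\le L\le m^{1/2-\delta}$.

The exponent $1/2$ cannot be increased. The spectral radius of $W$ is $\sqrt\varphi\,\big(1+(1+o_P(1))\sqrt{\log m/(4m)}\big)$ [10], so the teacher is unstable when $L\gg\sqrt{m/\log m}$. Under Assumption 1 it is stable w.h.p. On the complementary event we set $\theta=0$.

## 3. Main Theoretical Results

We begin with samples of size comparable to the memory length.

**Theorem 1 (Optimality in the Proportional Regime).** *Let Assumption 1 hold, with $\sigma>0$ fixed, $L\to\infty$ and $N/L\to\alpha\in(0,\infty)$. The optimal risk of general students is*
$$\mathcal E_\star=t\log(1+1/t),\qquad\text{where } t>0 \text{ solves }\ \alpha=\sigma^2/t+\log(1+1/t).$$
*It is attained by the wide ESN with $\lambda=\sigma^2/N$. The lower bound also holds for students that are given $W$.*

For larger samples, define
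$$\Lambda=\log\frac{N}{L\sigma^2},\qquad \Psi(k)=\frac kL+\int_0^k\log\frac1{1-x/(2m)}\,dx\quad(0\le k\le2m),$$
and let $\kappa$ be the largest $k\in[0,2m]$ with $\Psi(k)\le\Lambda$.

**Theorem 2 (Exact Learning Curves With and Without Training).** *Let Assumption 1 hold, with $\Lambda\to\infty$ and $L\Lambda=o(N)$. The noise level may depend on $m$.*

1. *The optimal risk of untrained students is $\sigma^2L\Lambda/N$. It is attained by the wide ESN with a deterministic penalty $\lambda=(\sigma^2/N)e^{-o(\Lambda)}$.*
2. *The optimal risk of general students is $\sigma^2\kappa/N$. It is attained by a linear RNN with at most $(1+o(1))\kappa$ neurons, whose recurrent weights may depend on the data.*

For fixed $\sigma$, the hypotheses on $\Lambda$ reduce to $N/L\to\infty$. The two theorems then cover every $N\gtrsim L$, with no upper limit.

*Outline of the proofs.* The ESN estimates the lags whose variance $d_k$ exceeds $\sigma^2/N$, and there are about $L\Lambda$ of them. However, part of $\theta_k$ can be predicted from earlier lags. Revealing the Krylov sequences $W^ib$ and $(W^\top)^ic$ alternately leaves an innovation of variance about $e^{-\Psi(k)}$. We show that the Hankel singular values of $\theta$ follow this profile.

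For the lower bound, we construct $(1-o(1))\kappa$ directions in which the law of $\theta$ is locally Gaussian and spread beyond the noise level. For the upper bound, we learn about $\kappa/2$ poles from a small part of the sample, use each pole twice in a new reservoir, and fit its readout. Complete proofs are in the Appendix.

**Corollary 1 (Exact Value of Training).** *In the setting of Theorem 2, put $s=L^2\Lambda/m$. The wide ESN attains the optimal risk of general students if and only if $s\to0$. If $L\to\infty$ and $s\to s_0<\infty$, then*
$$\frac{\text{optimal risk of untrained students}}{\text{optimal risk of general students}}\ \longrightarrow\ \frac{1+\sqrt{1+s_0}}2 .$$

*Proof.* Expanding the logarithm gives
$$\frac kL+\frac{k^2}{4m}\le\Psi(k)\le\frac kL+\frac{k^2}{2m}.\tag2$$
Put $x=\kappa/(L\Lambda)$. The left inequality gives $x+sx^2/4\le1$, so $x\to1$ forces $s\to0$. The right inequality gives the converse. If $L\to\infty$ and $s$ is bounded, then $\kappa\le sm/L=o(m)$. Hence $x+(1+o(1))sx^2/4=1$, which gives the stated limit for $1/x$. ∎

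## 4. Insights

### 4.1 Why Do ESNs Stay Optimal for So Long?

One might expect the ESN to lose optimality once it uses more than $\sqrt m$ lags, since the infinite-width description fails there [9]. In fact it remains optimal as long as it uses $o(m/L)$ lags.

Finite width multiplies the innovation variance at lag $k\ll m$ by about $e^{-k^2/(4m)}$. This factor is already far from one when $k\gg\sqrt m$. But the risk only counts the innovations that exceed the noise level, and this count changes at first order only when $k^2/m$ competes with $k/L$.

### 4.2 When Is Training Worthwhile?

At fixed $\varphi$ and $\sigma$, training gives no first-order gain for any $N=e^{o(m)}$. Long memory lowers this threshold quickly. For large $L$, training halves the excess risk at $s=8$, that is, when $\log(N/(L\sigma^2))\approx8m/L^2$. Once $\Lambda\ge2m(1+1/L)$, the trained network reaches the parametric risk $2m\sigma^2/N$, while the effective dimension of every untrained reservoir keeps growing like $L\Lambda$.

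## 5. Concluding remarks

For random linear recurrent teachers, the single parameter $s$ decides whether recurrent weights are worth training. When $s\to0$, no learning rule improves on the ESN at first order. Otherwise the ESN remains the best untrained student, and the gain from training is $L\Lambda/\kappa$.

The results are asymptotic and assume Gaussian weights and inputs. Our trained network searches over $e^{o(\kappa)}$ reservoirs, and we do not show that gradient descent attains the same risk. This question, and the case of nonlinear teachers, remain open.

## Appendix: Proofs

Constants may depend on $\delta$ and on a fixed $\varepsilon>0$. We write $a\lesssim b$ if $a\le e^{C\log^2m}\,b$, and $a\approx b$ if $a\lesssim b\lesssim a$. Put $\eta^2=\sigma^2/N=e^{-\Lambda}/L$.

We use two standard Gaussian facts. By Anderson's inequality, translating a centered ball cannot increase its probability under a centered Gaussian law. Also, on a fixed $k$-dimensional subspace, the singular values of $X$ lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

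### A. The teacher in Arnoldi coordinates

Apply Gram–Schmidt to $b,Wb,\dots$ to obtain $q_0=b,\dots,q_{m-1}$. Given $Wq_0,\dots,Wq_{i-1}$, the vector $Wq_i$ is $\mathcal N(0,\varphi I/m)$. In this basis, $W$ is therefore upper Hessenberg with independent entries:
$$W_{il}\sim\mathcal N(0,\varphi/m)\ \ (l\ge i),\qquad W_{i,i-1}>0,\quad W_{i,i-1}^2\sim\varphi\chi^2_{m-i}/m .$$
This reduction is classical; see [11] for its use with Krylov methods. Put $\beta_0=1$ and $\beta_i=\prod_{l=1}^iW_{l,l-1}$. The rapid decay of $\beta_i$ is the "Krylov subspace squeezing" observed in [12].

Let $R(z)=(I-zW)^{-1}$. Let $p_i(z)$ be the determinant of the block of $I-zW$ on the indices $\ge i$, with $p_m=1$. Cramer's rule and expansion along the first row give
$$f_i(z):=q_i^\top R(z)b=\beta_iz^i\,\frac{p_{i+1}(z)}{p_0(z)},\qquad p_i=p_{i+1}-\sum_{l\ge i}W_{il}\,z^{l-i+1}\frac{\beta_l}{\beta_i}\,p_{l+1}.\tag3$$

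**Lemma 1.** *Fix $\varepsilon\in(0,1]$ and put $r^2=e^{(1-\varepsilon)/L}$. W.h.p., for all $i<m$ and $|z|\le r$,*
$$\beta_i^2\approx e^{-\Psi(2i)/2},\qquad |p_i(z)|\approx1,\qquad \|R(z)b\|^2\le\frac{1+o(1)}{1-\varphi r^2},\qquad\|R(z)\|\le m .$$
*In particular, $|f_i|\lesssim\beta_i$ on the unit disc. Moreover, for $i\le m/2$,*
$$\mathbb E\,|\log(\beta_i^2\varphi^{-i})|\le C\big(i^2/m+\sqrt{i/m}\big).\tag4$$

*Proof.* The variable $\log(\chi^2_k/k)$ has mean and variance $O(1/k)$. Summing gives (4), and Kolmogorov's maximal inequality gives the estimate for $\beta_i$.

For an integer $n\ge1$, we have $\mathbb E(\chi^2_{m-l}/m)^n\le e^{n(n-l)/m}$. Hence the $n$-th moment of $(\beta_{i+t}/\beta_i)^2\varphi^{-t}e^{ti/m}$ is at most $e^{n^3/(2m)}$. Take $n=\lfloor m^{1/3}\rfloor$. Outside an event of superpolynomially small probability,
$$(\beta_{i+t}/\beta_i)^2\le(1+m^{-1/4})\,\varphi^te^{-ti/m}\quad\text{for all }i,t .$$
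We condition on a subdiagonal with this property.

*A fixed point $z$.* Reveal the rows of $W$ from the bottom. By (3), $Z_i=1-p_i/p_{i+1}$ is conditionally a centered Gaussian variable with values in $\mathbb C$. Its second moment is at most $v_i/m$, where
$$v_i=\sum_{t\ge0}r^{2t}(\beta_{i+t}/\beta_i)^2\,|p_{i+t+1}/p_{i+1}|^2 .$$
Put $\ell_i=(1-\varphi r^2e^{-i/m})^{-1}$. This sequence decreases, $\ell_0\le CL$, and $\sum_i\ell_i\le Cm\log m$. Stop at the first index with $v_i>2\ell_i$, and replace that $Z_i$ and all later ones by zero.

Outside an event of probability $Cme^{-m/(CL)}$, all $|Z_l|\le1/2$. In that case $\big|\log|1-Z_l|+\operatorname{Re}Z_l\big|\le|Z_l|^2$. For $1\le\gamma\le\log^4m$, the conditional expectation of $\exp(\gamma(\pm\operatorname{Re}Z_l+|Z_l|^2))$ is at most $\exp(C\gamma^2\ell_l/m)$. For each interval $I$ of indices, Chernoff's bound therefore gives
$$\Big|\sum_{l\in I}\log|1-Z_l|\Big|\le\frac{C\gamma}m\sum_{l\in I}\ell_l+\frac{\log^3m}\gamma$$
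with failure probability $O(e^{-\log^3m})$.

Take $\gamma=\log^4m$ and $I=(i,i+t]$. By Assumption 1, the right side is $o(1)(1+t/\ell_i)$. Up to and including the stopping index, it follows that
$$v_i\le(1+o(1))\sum_t(1-1/\ell_i)^te^{o(1)t/\ell_i}=(1+o(1))\ell_i .$$
So the process never stops, and $\|Rb\|^2\le v_0/|1-Z_0|^2\le(1+o(1))\ell_0$. Taking $\gamma=\log m$ and $I=[i,m)$ gives $|p_i|\approx1$.

*Uniformity in $z$.* These bounds hold simultaneously on a grid of mesh $\exp(-\log^{5/2}m)$ in the disc $|z|\le r$. The $k$-th coefficient of $p_i$ has the law of a sum of $\binom{m-i}k$ uncorrelated Gaussian minors, so its second moment is at most $\varphi^k$. Thus, with probability $1-O(m^{-4})$, every $p_i$ is $m^5$-Lipschitz on the disc. Each $p_i$ then changes by a factor $1+o(1)$ between a point and the grid, and the bounds extend to the disc.

The bound on $\|Rb\|$ fails with probability $O(m^{-4})$ for any fixed unit vector $b$. Applying it to the $m$ standard basis vectors gives $\|R\|_F^2\le CmL\le m^2$. ∎

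Let $S_{ik}=\sqrt{1-\varphi}\;q_i^\top W^kb$, with zero rows for $i\ge m$. Then $\theta=S^\top g$, where $g$ is standard Gaussian and independent of $W$. The matrix $S$ is upper triangular, with diagonal $\sqrt{1-\varphi}\,\beta_i$. Parseval's identity and Lemma 1 give
$$\sum_ke^{(1-\varepsilon)k/L}\|W^kb\|^2\le CL\ \text{ w.h.p.},\qquad\sum_ke^{(1-\varepsilon)k/L}\theta_k^2=O_P(1).\tag5$$
With $\varepsilon=1$ they also give $\|S\|_F^2\le1+o_P(1)$. By (4), $\sum_iS_{ii}\sqrt{d_i}\ge1-o_P(1)$. Therefore
$$\|S-D^{1/2}\|_F=o_P(1).\tag6$$

By orthogonal invariance, Lemma 1 also applies to $(W^\top,c/\|c\|)$. We mark the corresponding objects with a tilde. Thus $c^\top R\,\tilde q_l=\|c\|\tilde f_l$, and $\|c\|\approx1$ w.h.p.

**Lemma 2.** *Let $\nu_0\ge\nu_1\ge\cdots$ be the singular values of the Hankel operator $H_\theta=(\theta_{i+k})_{i,k\ge0}$. W.h.p., for all $j\le m$,*
$$\Big|\sum_{i<j}\big(\log\nu_i+\tfrac12\Psi(2i)\big)\Big|\le Cj\log^2m .$$

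*Proof.* We have $H_\theta=\tilde{\mathcal K}^\top\mathcal K$, where $\mathcal K=[b,Wb,\dots]$ and $\tilde{\mathcal K}=[c,W^\top c,\dots]$. The rows of $\mathcal K$ in the Arnoldi basis are the $f_i$. Deleting the first $i$ rows shows that its singular value of index $i$ is $\lesssim e^{-\Psi(2i)/4}$. The same holds for $\tilde{\mathcal K}$. The product of the $j$ largest singular values is submultiplicative, which gives the upper bound.

For the lower bound, let $\Delta_j$ be the leading $j\times j$ minor of $H_\theta$, so that $\prod_{i<j}\nu_i\ge|\Delta_j|$. The ratio $\Delta_{i+1}/\Delta_i$ equals $\theta_{2i}$ minus a function of $\theta_0,\dots,\theta_{2i-1}$.

For $1\le i<m$, condition on $b,\dots,W^ib$ and on $c,\dots,(W^\top)^{i-1}c$. These vectors determine $\theta_0,\dots,\theta_{2i-1}$. They result from successive linear queries of $W$, on the right along $q_0,\dots,q_{i-1}$ and on the left along $\tilde q_0,\dots,\tilde q_{i-2}$. The block of $W$ between the two orthogonal complements therefore still has i.i.d. Gaussian entries, as in the conditioning method of [13].

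Consequently $\theta_{2i}=((W^\top)^{i-1}c)^\top W(W^ib)$ is conditionally Gaussian, with standard deviation $\sqrt{\varphi/m}\,\|c\|\tilde\beta_{i-1}\beta_i$. With probability $1-O(m^{-2})$, the quantity $|\Delta_{i+1}/\Delta_i|$ is at least $m^{-2}$ times this standard deviation. Also $|\Delta_1|=|c^\top b|\gtrsim1$ w.h.p. A union bound and Lemma 1 give $|\Delta_{i+1}/\Delta_i|\gtrsim e^{-\Psi(2i)/2}$ for all $i$. ∎

### B. Proof of Theorem 1

Given $W$, $X$ and $y$, the vector $\theta$ is Gaussian. Its covariance has norm at most $\|S\|^2$, which is $o_P(1)$ by (6), and trace
$$F(S)=\operatorname{tr}\big[(I+SX^\top XS^\top/\sigma^2)^{-1}SS^\top\big].$$
By Anderson's and Chebyshev's inequalities, every student has $\mathcal E\ge F(S)-o_P(1)$.

Let $S'$ be deterministic with $\|S'\|^2\le1/L$. The resolvent identity and the Cauchy–Schwarz inequality give
$$\mathbb E_X|F(S)-F(S')|\le\Big(1+\frac N{L\sigma^2}\Big)\|S-S'\|_F\,(\|S\|_F+\|S'\|_F).$$
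Hence $F(S)=F(D^{1/2})+o_P(1)$. The same bound lets us truncate $D$ to its first $aL$ lags, with an error that vanishes as $a\to\infty$.

For the truncated matrix, the number of lags is $O(N)$ and the numbers $Nd_k$ are bounded above and below. The deterministic equivalent for sample covariance matrices [14, Ch. 6] then says that $F(D^{1/2})-e\to0$ in probability, where $e>0$ solves
$$e=\sum_k\Big(\frac1{d_k}+\frac N{\sigma^2+e}\Big)^{-1}.$$
Put $t=(\sigma^2+e)/\alpha$. Letting $m\to\infty$ and then $a\to\infty$ gives
$$e=\int_0^\infty\frac{te^{-x}}{t+e^{-x}}\,dx=t\log(1+1/t)=\mathcal E_\star .$$

Now write the wide ESN with $\lambda=\sigma^2/N$ as $\hat\theta=Ay$. For the teacher $D^{1/2}g$ it is the posterior mean, so its excess risk tends to $\mathcal E_\star$. By (6), $\theta=D^{1/2}g+\zeta$, where $\|\zeta\|=o_P(1)$ and $\zeta$ is independent of $X$. Since $\|A\|\le\|D\|^{1/2}/(2\sigma)=O(N^{-1/2})$, we have $\|(I-AX)\zeta\|=o_P(1)$. ∎

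### C. Proof of Theorem 2

Passing to subsequences, it suffices to treat two regimes.

- In the *first regime*, $\Lambda=o(m/L^2)$. By (2), $\kappa\sim L\Lambda$.
- In the *second regime*, $\Lambda\ge m/(CL^2)$. Then $\Lambda\ge m^{2\delta}/C$, and (2) gives $\kappa\ge m/(C'L)$.

Each bound below is proved for a fixed small $\varepsilon$, which is then sent to zero slowly.

**Lemma 3.** *Suppose that, given side information independent of $(X,\xi)$, the vector $\theta$ is Gaussian. Suppose that w.h.p. its covariance has $k$ eigenvalues at least $a_m\eta^2$, where $a_m\to\infty$, $k\to\infty$ and $k=o(N)$. Then every student has $\mathcal E\ge(1-o_P(1))k\eta^2$.*

*Proof.* Let $V$ be the span of these $k$ eigenvectors. Reveal the side information and the component of $\theta$ orthogonal to $V$. The posterior precision on $V$ is at most $(a_m\eta^2)^{-1}+\|X|_V\|^2/\sigma^2=(1+o_P(1))\eta^{-2}$. Apply Anderson's inequality and the law of large numbers. ∎

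#### C.1 Upper bound for the wide ESN

Take $\lambda=\eta^2e^{-3\varepsilon\Lambda}$. Then
$$k:=\operatorname{tr}D(D+\lambda)^{-1}=(1+3\varepsilon)L\Lambda+O(L)=o(N).$$
Let $\hat\Sigma=D^{1/2}X^\top XD^{1/2}/N$. For Gaussian vectors whose covariance has norm at most one and trace $k$, the sample covariance has operator-norm error $O_P(\sqrt{k/N})$ [15]. Applied to the rows of $XD^{1/2}(D+\lambda)^{-1/2}$, this gives $\hat\Sigma+\lambda\succeq(1-o_P(1))(D+\lambda)$. Writing $\hat\theta=Ay$, we obtain
$$NAA^\top\preceq(1+o_P(1))\,D(D+\lambda)^{-1},\qquad\|(I-AX)D^{1/2}w\|^2\le(1+o_P(1))\,\lambda\|w\|^2 .$$
The first bound gives $\|A\xi\|^2\le(1+o_P(1))k\eta^2$.

Split $\theta=D^{1/2}w+\zeta$ at lag $(1+2\varepsilon)L\Lambda$, with $\zeta$ the tail. By (5), for $\varepsilon<1/2$,
$$\lambda\|w\|^2=O_P\big(\lambda Le^{\varepsilon(1+2\varepsilon)\Lambda}\big)=o_P(L\eta^2),\qquad\|\zeta\|^2=O_P\big(e^{-(1-\varepsilon)(1+2\varepsilon)\Lambda}\big)=o_P(L\eta^2).$$
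Also $\|AX\zeta\|=O_P(\|\zeta\|)$. Hence $\mathcal E\le(1+3\varepsilon+o_P(1))L\Lambda\eta^2$.

The proof is unchanged if $D$ is set to zero beyond the splitting lag. That student is a delay line with about $(1+2\varepsilon)L\Lambda$ neurons, and it provides the network of part 2 in the first regime.

#### C.2 Lower bound for general students in the first regime

Reveal $W$, and put $K=\lfloor L\Lambda\rfloor=o(m)$. Let $U$ be the leading $K\times K$ block of $SD^{-1/2}$, and let $x_1,\dots,x_K$ be its squared singular values.

Since $U$ is triangular and $K^2/m=o(\Lambda)$, (4) gives $\sum_i\log x_i=o_P(K\Lambda)$. By (5), $\sum_ix_i\le CLe^{\varepsilon\Lambda}$, so concavity gives $\sum_i\log(1+x_i)\le K(\varepsilon\Lambda+1)$. Hence w.h.p. at most $2\sqrt\varepsilon K$ of the $x_i$ are below $e^{-\sqrt\varepsilon\Lambda}$.

On the first $(1-2\sqrt\varepsilon)K$ lags, $d_k\ge\eta^2e^{2\sqrt\varepsilon\Lambda}/C$. By the min–max principle, $S^\top S$ has at least $(1-4\sqrt\varepsilon)K-1$ eigenvalues above $\eta^2e^{\sqrt\varepsilon\Lambda}/C$. Lemma 3 now applies. With C.1, this proves both parts of the theorem in the first regime.

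#### C.3 Lower bound for general students in the second regime

Put $j=\lfloor(1-\varepsilon)\kappa/2\rfloor$, $\ \omega=\exp(\log^{5/2}m)$ and $\tau=\omega\eta$. Convexity of $\Psi$ gives $\Psi(2j)\le(1-\varepsilon)\Lambda$. By Lemma 1, w.h.p.,
$$\beta_j\lesssim\beta_i\quad\text{and}\quad\omega^3\tau\le\beta_j\tilde\beta_l\qquad(0\le i,l\le j).\tag7$$

*Step 1: a perturbation that nearly preserves the law of the teacher.* Define a quadratic form on $\mathbb R^m$ by
$$v^\top Qv=\omega^6\|v\|^2+(\beta_j/\tau)^2\,\|c^\top R(\cdot)v\|^2 ,$$
omitting the second term if $W$ is unstable. Given the teacher, draw $v\sim\mathcal N(0,Q^{-1})$ and $a=\sum_{i<j}a_iq_i$, where $a_i\sim\mathcal N(0,\tau^2/\beta_i^2)$, all independently. Set
$$W'=W+vq_j^\top,\qquad c'=c+a .$$
This leaves $q_0,\dots,q_j$ and $\beta_0,\dots,\beta_j$ unchanged. W.h.p. $v^\top Qv\le2m$, and so
$$\|v\|\lesssim\omega^{-3},\qquad\|a\|+\|c^\top Rv\|\lesssim\tau/\beta_j\le\omega^{-3}.$$
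On the unit disc we then have $\|R'\|\le2m$, and the resolvent identity gives
$$c'^\top R'-c^\top R=a^\top R'+z\,(c^\top Rv)\,q_j^\top R'.\tag8$$

Applied to a vector $w$, the right side of (8) has norm $\lesssim(\tau/\beta_j)\|w\|$. Let $Q'$ be the form associated with the new teacher. It follows that
$$\big|(w^\top Q'w)^{1/2}-(w^\top Qw)^{1/2}\big|\lesssim\|w\|\le\omega^{-3}(w^\top Qw)^{1/2}.$$
Thus $Q'$ and $Q$ agree up to a factor $1+o(1/m)$. The densities of the move $(v,a)$ and of the reverse move $(-v,-a)$ therefore have ratio $1+o(1)$.

Condition on $Wq_0,\dots,Wq_{j-1}$ and on the restriction of $W$ to $\{q_0,\dots,q_j\}^\perp$. Then $Wq_j$ and $c$ are independent with their original Gaussian laws, and the move changes their joint density by a factor $1+o(1)$.

So, on an event of probability $1-o(1)$, the joint density of the old and new teachers is at most $1+o(1)$ times the density of the swapped pair. For every event $E$, this gives
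$$\mathbb P((W',c')\in E)\le\mathbb P((W,c)\in E)+o(1).$$
The two laws are thus close in total variation, and it suffices to prove the lower bound for $\theta'$.

*Step 2: linearization.* Apply (8) to $b$ and use $R'b=Rb+zf_jR'v$. This gives
$$\|\theta'-\theta-\zeta\|\lesssim\tau\omega^{-3},\qquad\zeta:=\sum_{i<j}a_if_i+zf_j\,c^\top Rv .$$
The error is $o(\eta)$. Replacing $\theta'$ by $\theta+\zeta$ therefore changes the law of the data by $o(1)$ in total variation, and changes $\sqrt{\mathcal E}$ by $o(\eta)$. Given $(W,c)$, the vector $\theta+\zeta$ is Gaussian.

*Step 3: counting directions.* For $t\in\mathbb R^{2j}$, consider the perturbation
$$a_i=\frac{t_i}{\beta_i}\quad(i<j),\qquad v=\sum_{l<j}\frac{t_{j+l}\,\tilde q_l}{\|c\|\beta_j\tilde\beta_l}.$$
By (7) and Lemma 1, its squared norm for the precision matrix of $(a,v)$ satisfies
$$\sum_{i<j}\beta_i^2a_i^2/\tau^2+v^\top Qv\lesssim\|t\|^2/\tau^2 .$$
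Its image is $\zeta=Ut$, where $U$ has columns $f_i/\beta_i$ and $zf_j\tilde f_l/(\beta_j\tilde\beta_l)$ for $i,l<j$.

By (3), these columns are series with leading coefficient one and distinct orders of vanishing, namely $0,\dots,j-1$ and $j+1,\dots,2j$. So $U$ has a $2j\times2j$ minor equal to one, and the product of its singular values is at least one. By Lemma 1, $\|U\|\lesssim1$. Hence all but $\varepsilon j$ of its singular values are $\gtrsim1$.

By the min–max principle, the covariance of $\zeta$ has at least $(2-\varepsilon)j$ eigenvalues that are $\gtrsim\tau^2=\omega^2\eta^2$. Lemma 3 gives $\mathcal E\ge(1-2\varepsilon-o_P(1))\kappa\eta^2$.

#### C.4 Lower bound for untrained students in the second regime

We use two facts about the eigenvalues of $W$.

- The intensity of non-real eigenvalues is at most $m/(\pi\varphi)$ per unit area. That of real eigenvalues is at most $C\sqrt m$ per unit length. Both bounds follow from the exact densities in [16, 17].
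- For fixed small $a>0$, any given disc of radius $a\sqrt\varphi/L$ centered on the circle $|z|=\sqrt\varphi$ contains at least $ma^2/(CL^2)$ eigenvalues w.h.p., with $C$ independent of $a$. This follows from the local circular law [18], which holds up to the edge on all scales above $m^{-1/2+\delta/2}$.

Write $\hat\theta=Ay$, where $A$ is independent of the teacher and of $\xi$. Let $V$ be the span of the first $k=\lfloor(1-\varepsilon)L\Lambda\rfloor$ lags. Condition on $A$ and $X$. W.h.p. $\|X|_V\|\le(1+\varepsilon/2)\sqrt N$, and column $l$ of $X$ has norm at most $2(1+l)\sqrt N$ for every $l$.

If $A$ has $k$ singular values at least $(1-\varepsilon)/\sqrt N$, then Anderson's inequality applied to $A\xi$ gives $\mathcal E\ge((1-\varepsilon)^2-o_P(1))k\eta^2$, as required.

Otherwise there is a unit vector $w\in V$ with $\|A^\top w\|\le(1-\varepsilon)/\sqrt N$. Put $\psi=X^\top A^\top w-w$. Then $\psi^\top w\le-\varepsilon/2$ and $|\psi_l|\le3(1+l)$. Moreover,
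$$w^\top(\hat\theta-\theta)=c^\top\psi(W)b+O_P(\eta).\tag9$$
We show that $\psi$ cannot be small at every eigenvalue of $W$.

Let $\mu(t)=\max_{|z|=e^t}\log|\psi(z)|$ and $t_0=-1/(2L)$. Parseval's identity and the bound on the coefficients give
$$\mu(t_0)\ge-(1-\varepsilon)\Lambda/2-C,\qquad\mu(t_0/2)\le C\log m .$$
By the three-circles theorem, $\mu$ is convex. So $\mu(t_0+a/L)\le\mu(t_0)+3a\Lambda$ for $a\le1/4$.

Let $z_0$ attain $\mu(t_0)$, and let $\mathcal D$ be the disc of radius $a\sqrt\varphi/L$ centered at $z_0$. On $\mathcal D$, the function $\log|\psi|$ is at most $\mu(t_0)+3a\Lambda$. By subharmonicity, its mean is at least $\mu(t_0)$. Hence the set where it is below $\mu(t_0)-\varepsilon\Lambda/4$ occupies at most a fraction $12a/\varepsilon$ of $\mathcal D$.

By the two facts above and Markov's inequality, some eigenvalue in $\mathcal D$ avoids this set with probability at least $1-O(a/\varepsilon)-o(1)$. Since $a$ is arbitrary,
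$$\|\psi(W)\|\ge e^{-\Lambda/2+\varepsilon\Lambda/4-C}\quad\text{w.h.p.}$$
By orthogonal invariance we may take $b$ uniform on the sphere, so $|c^\top\psi(W)b|\gtrsim\|\psi(W)\|$ w.h.p. Then (9) gives $\mathcal E\ge e^{-\Lambda+\varepsilon\Lambda/3}$ w.h.p. This exceeds $L\Lambda\eta^2=\Lambda e^{-\Lambda}$, which completes part 1.

#### C.5 An optimal trained network in the second regime

Let $B$ be a finite Blaschke product with real coefficients, and let $T_B$ be the isometry of $\ell^2$ given by multiplication by $B$. The space $V_B=\ker T_B^\top$ has dimension $\deg B$. It is the set of impulse responses of one stable linear reservoir with $\deg B$ neurons, as the readout varies. Regression on such spaces, with repeated poles, is standard in system identification [19]. We have
$$\operatorname{dist}(\theta,V_B)=\|T_B^\top\theta\|,\qquad H_\theta T_B=T_B^\top H_\theta=H_{T_B^\top\theta},\qquad\|\theta\|\le\|H_\theta\|\le\sum_k|\theta_k| .$$

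We use the Adamjan–Arov–Krein (AAK) theorem [20] in the following form. If $H_\theta$ is real and compact, then for each $j$ there exist $B$ of degree at most $j$ and $\theta^\circ\in V_B$ with $\|H_\theta-H_{\theta^\circ}\|=\nu_j(H_\theta)$. In particular, $\|H_\theta T_B\|\le\nu_j(H_\theta)$.

*Step 1: few Hankel singular values lie near the noise level.* Put $M=m+\Lambda$. We claim that there are deterministic $j_1\le j_2\le m$ with $2j_2\sim\kappa$ and $(j_2-j_1)\log M=o(\kappa)$ such that, w.h.p.,
$$\nu_{j_1-1}\ge\eta M^{100},\qquad\nu_{j_2}\le\eta M^{-100}.\tag{10}$$

If $\Lambda>m^2$, take $j_1=j_2=m$. Then $\nu_m=0$, and Lemma 2 gives $\log\nu_{m-1}\ge-Cm\log^2m$.

Otherwise put $n=\lfloor\kappa/\log^2m\rfloor$ and $j_0=\lceil\kappa/2\rceil$. Take $j_1=j_0-2n$ and $j_2=\min(m,j_0+2n)$. Averaging Lemma 2 over $n$ consecutive indices gives, for $j\le\kappa$ and $j+n\le m$,
$$\log\nu_{j+n}\le-\tfrac12\Psi(2j)+C\log^4m,\qquad\log\nu_j\ge-\tfrac12\Psi(2j+2n)-C\log^4m .$$
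Use the second bound at $j=j_1$, and the first at $j=j_0+n$ if $j_2<m$. Since $\Psi'\ge1/L$ and $n/L\ge m^\delta$, (10) follows.

*Step 2: learning the poles.* Put $T=\lceil4L\Lambda\rceil$. By (5) with $\varepsilon=1/2$, w.h.p. $\sum_{k\ge T}|\theta_k|\le\eta M^{-100}$. Set aside $N_1=\lceil\max(\sqrt{TN},N/M)\rceil=o(N)$ samples, and let $\bar\theta$ be their least-squares estimate on the first $T$ lags. Then $\|\bar\theta-\theta\|^2=O_P(\eta^2MT)$, so $\|H_{\bar\theta}-H_\theta\|\le\eta M^3$ w.h.p.

Apply the AAK theorem to $\bar\theta$ at order $j_2$. This produces a Blaschke product $B$, computed from the data, with
$$\|H_\theta T_B\|\le3\eta M^3 .$$

*Step 3: using each pole twice.* Let $\varrho=T_{B^2}^\top\theta$. Then $\|\varrho\|\le3\eta M^3$ and $H_\varrho=T_B^\top H_\theta T_B$. Split the symmetric operator $H_\theta$ spectrally as $H_1+H_2+H_3$, according to the indices $i<j_1$, $\ j_1\le i<j_2$ and $i\ge j_2$. With $H_1^+$ the pseudoinverse, (10) gives
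$$\|T_B^\top H_1T_B\|=\|(H_\theta T_B)^\top H_1^+(H_\theta T_B)\|\le9\eta M^{-94},\qquad\|H_3\|\le\eta M^{-100}.$$
Thus $H_\varrho$ is within $\eta M^{-90}$ of an operator of rank at most $j_2-j_1$. By the AAK theorem, some Blaschke product $\Theta$ of degree at most $j_2-j_1$ satisfies
$$\operatorname{dist}(\theta,V_{B^2\Theta})=\|T_\Theta^\top\varrho\|\le\eta M^{-90}.$$

Round the real and imaginary parts of the zeros of $\Theta$ toward zero, to multiples of $M^{-20}$. Each Taylor coefficient of $(z-a)/(1-\bar az)$ is $4$-Lipschitz in $a$. So the leading $T\times T$ block of $T_\Theta$ changes by $O(mTM^{-20})$ in norm. Since $T_{B^2}^\top$ is upper triangular, $\varrho$ is within $\eta M^{-100}$ of a sequence supported on the first $T$ lags. The rounded product therefore still satisfies
$$\operatorname{dist}(\theta,V_{B^2\Theta})\le\eta M^{-10}.\tag{11}$$

Let $\mathcal F$ be the family of all spaces $V_{B^2\Theta}$, where $\Theta$ has degree at most $j_2-j_1$ and zeros on this grid. It has $e^{o(\kappa)}$ members, and one of them, $V_*$, satisfies (11). Each member has dimension at most $(1+o(1))\kappa$ and contains $V_{B^2}$ with codimension $o(\kappa)$.

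*Step 4: fitting the readout.* Now let $(X,y)$ denote the remaining $N-N_1\sim N$ samples. Let $\hat\theta$ minimize $\|y-X\hat\theta\|$ over the union of the spaces in $\mathcal F$, and let $\hat V$ be the selected space. Write $P_V$ for the orthogonal projection onto $XV$.

For each $V\in\mathcal F$, the space $U=V+V_*$ has dimension at most $\dim V_*+o(\kappa)$. Gaussian concentration and a union bound give, simultaneously for all these spaces,
$$\|P_U\xi\|^2\le(1+o_P(1))\sigma^2\kappa,\qquad\|(P_U-P_{V_*})\xi\|^2=o_P(\sigma^2\kappa),$$
and $\|Xv\|^2\ge(1-o_P(1))N\|v\|^2$ on $U+\mathbb R\theta$. By (11), $\|(I-P_{V_*})X\theta\|=o_P(\sigma)$.

Take $U=\hat V+V_*$. Since $\|P_{\hat V}y\|\ge\|P_{V_*}y\|$,
$$\|(P_U-P_{\hat V})y\|\le\|(P_U-P_{V_*})y\|=o_P(\sigma\sqrt\kappa).$$
Consequently,
$$\|X(\hat\theta-\theta)\|\le\|(P_U-P_{\hat V})y\|+\|P_U\xi\|+\|(I-P_U)X\theta\|\le(1+o_P(1))\,\sigma\sqrt\kappa .$$
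Hence $\mathcal E\le(1+o_P(1))\sigma^2\kappa/N$. Together with C.3, this completes part 2. ∎
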